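# Multinomial Logit Contextual Bandits with Cannibalization: A Sharp Threshold at Half the Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Similar items in an assortment take demand from one another. This effect motivated the diversified multinomial logit bandit of Ann, Hwang and Oh (2026), but that model gives all offered items the same diversity bonus and leaves their relative choice probabilities unchanged. We let each item's utility increase with its distance to the nearest other offered item, and we determine what an efficient learner can achieve. For every fixed $\varepsilon>0$, arbitrary metrics and arbitrary revenues, our polynomial-time algorithm competes, up to a factor $1-\varepsilon$, with the best assortment evaluated at *half* its distances. Its regret is $\tilde O(d\sqrt T)$, and $\tilde O(d\sqrt{T/K})$ under uniform revenues, where $d$ is the dimension, $K$ the capacity and $T$ the horizon. Above one half, no efficient learner beats a trivial guarantee unless $\mathrm{NP}=\mathrm{RP}$. The proof rests on a new rounding theorem for independent sets under budgets, obtained from Valiant's depth reduction. The same theorem improves the approximation ratio of sum-min diversification from $1/8$ to $1/2-\varepsilon$, which is optimal.

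## 1 Introduction

In sequential assortment selection, an agent repeatedly offers at most $K$ out of $N$ items and observes which one, if any, the user takes. The multinomial logit (MNL) model is the usual description of this choice. It has a classical weakness: adding a copy of an item doubles the odds of that item's type against everything else (Debreu, 1960). In practice the two copies mostly divide the demand that one of them had.

Ann et al. (2026) name this cannibalization among near-duplicates as a reason to put diversity inside the choice model. Their diversified MNL (DMNL) model adds a bonus $\lambda g(S)$ to the utility of every item in the assortment $S$, with $g$ monotone and submodular. Because the bonus is common to all items, it changes only the odds of the outside option. A copy of an item takes no larger a fraction of demand from its twin than from an unrelated item. Their analysis also requires uniform revenues.

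We give each item its own bonus, which depends on its distance to the nearest other offered item. Adding an item can now lower the click probability, and submodularity is lost. Even with known parameters, the optimization contains maximum independent set. Its simplest additive form, maximizing the sum of nearest-neighbor distances, is the *sum-min* or *remote-pseudoforest* problem. To our knowledge, its optimal approximation ratio was known only to lie between $1/8$ and $1/2$ (Bhaskara et al., 2016).

Our contributions are the following.

- **Choice model.** We formulate the cannibalized MNL (CMNL) contextual bandit. It allows arbitrary revenues, adversarial contexts, and an unknown, item-dependent response to distance (Definition 1).
- **Approximation guarantee.** For arbitrary nondecreasing responses, we efficiently obtain a $1-\varepsilon$ fraction of the optimum at halved distances (Theorem 1). This settles the approximation threshold of sum-min diversification (Corollary 1).
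- **Rounding theorem.** Any constant number of budgets can be added, at arbitrarily small loss, to independent set problems with an elimination order (Theorem 2).
- **Regret guarantee.** An optimistic algorithm attains the half-distance benchmark at the rates known for ordinary MNL bandits. It needs no forced exploration or non-degeneracy condition (Theorem 4).
- **Optimality.** The fraction one half cannot be increased (Theorem 3). For a common response function, this identifies the optimal approximation factor exactly (Corollary 2).

## 2 Related Work

**Contextual MNL bandits.** Rusmevichientong et al. (2010) studied capacitated MNL learning, and we use their reduction of revenue maximization to threshold problems. For linear utilities, Lee and Oh (2024) obtain leading regret terms $\tilde O(d\sqrt T)$ in general and $\tilde O(d\sqrt{T/K})$ under uniform revenues. Ann et al. (2026) state the latter rate for an approximate regret in DMNL. Neither DMNL nor our model contains the other. Item-level context effects have also been studied as an estimation problem (Seshadri et al., 2019).

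**Distance-based diversity.** Maximal marginal relevance (Carbonell and Goldstein, 1998) scores an item by its relevance and its distance to the nearest higher-ranked item. For sum-min diversification, Chandra and Halldórsson (2001) gave an $O(\log K)$-approximation. Bhaskara et al. (2016) obtained the ratio $1/8$ and showed conditional hardness beyond $1/2$. Mahabadi and Narayanan (2023) gave constant-factor composable coresets. Our relaxation over item–radius pairs follows Bhaskara et al. The rounding is new.

**Independent sets under budgets.** Without budgets, the guarantee of Theorem 2 follows from the local-ratio method (Akcoglu et al., 2002; Bar-Yehuda et al., 2006; Ye and Borodin, 2012). Lagrangian relaxation adds one budget, but turns a ratio $r$ into $r/(r+1)$ (Kulik et al., 2021). This loss is real for some problems. Bipartite independent set is exactly solvable, yet with a cardinality bound it is hard beyond $1/2$ under the Small Set Expansion Hypothesis (Doron-Arad and Shachnai, 2023). We avoid the loss by combining extreme-point rounding (see Grandoni et al., 2014) with the depth reduction of Erdős et al. (1975) and Valiant (1977).

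## 3 Preliminaries

### 3.1 Notations and Definitions

Write $[N]=\{1,\dots,N\}$, $\|z\|_H=\sqrt{z^\top Hz}$, and $x(A)=\sum_{v\in A}x_v$. In a directed acyclic graph (DAG), $\Gamma(v)$ consists of $v$ and its parents. A vertex set is *independent* if it contains no edge. Metrics may assign distance zero to distinct items.

### 3.2 Problem Setting

**CMNL contextual bandits.** In round $t\in[T]$, the agent observes revenues $r_{ti}\in[0,1]$, a metric $\rho_t:[N]^2\to[0,1]$, and feature maps $z_{ti}:[0,1]\to\mathbb R^d$. All of these may depend on the past. It then offers a list $S_t$ of at most $K\le N$ distinct items.

The *distinctiveness* $\delta_{ti}(S)$ of an item $i\in S$ is its distance to the nearest reference item, or $1$ if there is none. In the *unranked* version, all other items of $S$ are references. In the *ranked* version, only those listed before $i$ are. Our theorems hold for both versions.

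**Definition 1 (Cannibalized multinomial logit choice model).** For an unknown $\theta^*\in\mathbb R^d$, define the attraction $a_{ti}(s)=\exp(z_{ti}(s)^\top\theta^*)$. When offered $S$, the user chooses $i\in S$ with probability

$$
p_t(i\mid S)=\frac{a_{ti}(\delta_{ti}(S))}{1+\sum_{j\in S}a_{tj}(\delta_{tj}(S))},
$$

and otherwise takes the outside option $0$. The expected reward is $R_t(S)=\sum_{i\in S}r_{ti}\,p_t(i\mid S)$.

**Assumption 1 (Boundedness and monotonicity).** We have $\|\theta^*\|_2\le1$ and $\|z_{ti}(s)\|_2\le1$, and every $a_{ti}$ is nondecreasing.

**Remark 1.** If $a_{ti}(0)=a_{ti}(1)/2$ in the unranked version, two identical items far from the rest share the attraction of one. If $z_{ti}(s)=[x_{ti},s]/\sqrt2$ in the ranked version, the utility is the maximal marginal relevance score with learned coefficients.

**$(\beta,\gamma)$-approximate regret.** For $\beta,\gamma\in(0,1]$, scale distinctiveness by $\beta$ and attractions by $\gamma$:

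$$
\mathrm{OPT}_t^{\beta,\gamma}=\max_{|S|\le K}\frac{\gamma\sum_{i\in S}r_{ti}\,a_{ti}(\beta\delta_{ti}(S))}{1+\gamma\sum_{i\in S}a_{ti}(\beta\delta_{ti}(S))},
\qquad
\mathcal R^{\beta,\gamma}(T)=\sum_{t=1}^T\big[\mathrm{OPT}_t^{\beta,\gamma}-R_t(S_t)\big].
$$

Exact regret is $\mathcal R^{1,1}$. Since $\mathrm{OPT}_t^{\beta,\gamma}\ge\gamma\,\mathrm{OPT}_t^{\beta,1}$, placing $\gamma$ on the attractions is more demanding than placing it on the reward. The distinction matters under uniform revenues ($r_{ti}=1$). There every full assortment earns at least $K/(K+e)$, so a constant factor on the reward says nothing for large $K$.

## 4 Main Results

### 4.1 Approximation Guarantee

We begin with the offline problem and drop the index $t$.

**Theorem 1 (Near-optimality at half the distance).** Fix $\varepsilon>0$. Given a metric and nondecreasing functions $f_i:[0,1]\to\mathbb R_{\ge0}$, a randomized algorithm returns a list $S$ with $|S|\le K$ such that, with probability at least $1-\zeta$,

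$$
\sum_{i\in S}f_i(\delta_i(S))\ \ge\ (1-\varepsilon)\max_{|O|\le K}\ \sum_{i\in O}f_i\big(\delta_i(O)/2\big).
$$

Its running time is polynomial in the input size and $\log(1/\zeta)$. The same holds if both lists must have exactly $K$ items. If there is no size constraint, one may take $\varepsilon=0$.

**Corollary 1 (Sum-min diversification).** For every fixed $\varepsilon>0$, the problem of maximizing $\sum_{i\in S}\min_{j\in S\setminus\{i\}}\rho(i,j)$ over $K$-subsets of a metric space has a randomized polynomial-time $(1/2-\varepsilon)$-approximation. A ratio of $1/2+\varepsilon$ is NP-hard.

Theorem 1 follows from a statement that involves no geometry. For a nonempty vertex set $O$ in a DAG, let $k(O)=\max_v|O\cap\Gamma(v)|$.

**Theorem 2 (Budgets at arbitrarily small loss).** Fix $\varepsilon>0$ and an integer $b\ge0$. Consider a DAG with nonnegative weights $w$, nonnegative costs $c^1,\dots,c^b$, and budgets $B_1,\dots,B_b\ge0$. Call a set *feasible* if it is independent and respects all budgets. A randomized algorithm returns a feasible $I$ such that, with probability at least $1-\zeta$,

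$$
w(I)\ge(1-\varepsilon)\,\frac{w(O)}{k(O)}\qquad\text{for every nonempty feasible }O.
$$

Its running time is polynomial in the input size and $\log(1/\zeta)$. If $b=0$, one may take $\varepsilon=0$.

**Discussion of Theorem 2.** The relaxation $x(\Gamma(v))\le1$ has one constraint per variable, and a constraint can be dropped when its variable vanishes. We can therefore reach a solution with at most $b$ slack constraints. A tight vertex whose parents are integral is itself integral. The difficulty is that a single slack vertex can make all its descendants fractional.

To limit this spread, we first sparsify the solution until in-degrees are bounded. Depth reduction then deletes a small amount of weight and arranges the remaining vertices in stages, each consisting of many mutually nonadjacent blocks. We round one stage at a time and discard at most $b$ blocks per stage.

The theorem applies beyond assortments. Suppose a graph comes with an order in which the earlier neighbors of each vertex contain no independent set larger than $k$. Then Theorem 2 gives the ratio $(1-\varepsilon)/k$ under any constant number of budgets. The Lagrangian method gives $1/(k+1)$ under one.

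### 4.2 Algorithm

**Parameter estimation.** Let $n_t=1+|S_t|$, and let $z_{ti}=z_{ti}(\delta_{ti}(S_t))$ denote the features actually shown. Let $\hat\theta_t$ be any point of the unit ball whose log-likelihood on rounds before $t$ is within $1$ of the maximum over that ball. Set

$$
H_t=I_d+\sum_{t'<t}\frac1{n_{t'}^2}\sum_{i\in S_{t'}}z_{t'i}z_{t'i}^\top,
\qquad
\Lambda=d\log(3T)+\log(2/\zeta),
\qquad
\alpha=20\sqrt\Lambda .
$$

**Monotone optimism.** Define

$$
\mathrm{ucb}_{ti}(s)=\min\big\{1,\ z_{ti}(s)^\top\hat\theta_t+\alpha\|z_{ti}(s)\|_{H_t^{-1}}\big\}.
$$

This function need not be monotone, as Theorem 1 requires. We therefore let $\mathcal D_t=\{1\}\cup\{\rho_t(i,j):i,j\in[N]\}$ and use

$$
\bar a_{ti}(s)=\exp\Big(\min\{\mathrm{ucb}_{ti}(s'):s'\in\mathcal D_t,\ s'\ge s\}\Big).
\tag{1}
$$

This function is nondecreasing. It remains optimistic because the true attraction is nondecreasing.

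**Algorithm 1 (OFU-CMNL).** In each round $t$:

1. Compute $\hat\theta_t$, $H_t$ and the functions in (1).
2. For each $\tau\in\{0,\frac1{KT},\frac2{KT},\dots,1\}$, apply Theorem 1 to the items with $r_{ti}\ge\tau$ and the functions $f_i=(r_{ti}-\tau)\bar a_{ti}$. Use accuracy $\varepsilon/2$ and failure probability $\zeta/(2T(KT+1))$. Call the output $S^\tau$.
3. *Accept* $\tau$ if $\sum_{i\in S^\tau}f_i(\delta_{ti}(S^\tau))\ge(1+\varepsilon/2)\tau$. The value $0$ is always accepted.
4. Offer $S_t=S^{\tau_t}$ for the largest accepted value $\tau_t$, and observe the choice.

### 4.3 Regret Bound

We first state the limit on efficient learners. It follows from the standard two-distance reduction from independent set.

**Theorem 3 (Computational lower bound).** Fix a nondecreasing, efficiently computable $\varphi:[0,1]\to[-1,1]$. Suppose that some rational $s\in(0,1]$ satisfies

$$
\gamma\,e^{\varphi(\beta s)}>e^{\varphi(s/2)} .
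$$

Unless $\mathrm{NP}=\mathrm{RP}$, no policy running in time $\mathrm{poly}(N,T)$ guarantees $\mathbb E\,\mathcal R^{\beta,\gamma}(T)\le\mathrm{poly}(N)\,T^{1-c}$ for a constant $c>0$. This holds even with uniform revenues and known attractions $a_{ti}=e^\varphi$.

**Discussion of Theorem 3.** Let $\beta>1/2$. Take $s=1$, with $\varphi=-1$ on $[0,1/2]$ and $\varphi=1$ elsewhere. The theorem then excludes every $\gamma>e^{-2}$. Under uniform revenues, any full assortment attains $\gamma=e^{-2}$ without learning. Thus no nontrivial worst-case factor exists above one half.

**Theorem 4 (Regret upper bound of OFU-CMNL).** Suppose Assumption 1 holds, and fix $\varepsilon\in(0,1/2]$. Algorithm 1 runs in polynomial time. With probability at least $1-\zeta$,

$$
\mathcal R^{1/2,\,1-\varepsilon}(T)\le
\begin{cases}
C_0\min\{\Lambda\sqrt T,\ K\Lambda^2/\varepsilon\}&\text{for arbitrary revenues},\\[2pt]
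C_0\min\{\Lambda\sqrt{T/K},\ \Lambda^2/\varepsilon\}&\text{for uniform revenues},
\end{cases}
$$

where $C_0$ is an absolute constant. If $K=N$, the square-root bounds also hold with $\varepsilon=0$.

**Discussion of Theorem 4.** Under uniform revenues, the best attainable factor drops from arbitrarily close to $1$ at $\beta=1/2$ to the trivial $e^{-2}$ at every larger $\beta$. The regret bounds do not depend on $N$ or on the geometry of the metric. Theorems 3 and 4 also identify the best factor against the unscaled distances.

**Corollary 2 (Optimal factor for a common response).** Suppose Assumption 1 holds and the utilities have the form $u_{ti}+\varphi(s)$, with $\varphi$ continuous and as in Theorem 3. Let

$$
\gamma_\varphi=\inf_{0<s\le1}e^{\varphi(s/2)-\varphi(s)}.
$$

For every $\gamma<\gamma_\varphi$, the bounds of Theorem 4 hold for $\mathcal R^{1,\gamma}$, with $\varepsilon=\min\{1/2,1-\gamma/\gamma_\varphi\}$. For every $\gamma>\gamma_\varphi$, Theorem 3 applies to $\mathcal R^{1,\gamma}$. In particular, the threshold for a linear bonus $\varphi(s)=\lambda s$ is $e^{-\lambda/2}$.

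## 5 Conclusion

Nearest-neighbor cannibalization can be learned at the usual MNL rates, and its computational price is exactly a factor of two in distance. The underlying rounding theorem also closes the approximation gap for sum-min diversification.

Three limitations remain. The metric is observed, and only the response to it is learned. The exponent of the running time is $2^{O(\varepsilon^{-4}\log(1/\varepsilon))}$, so the algorithm establishes the threshold but is not yet practical. Finally, we do not know whether $\varepsilon=0$ is attainable when the capacity binds.

# Appendix

## A Proof of Theorem 2

Call a vector $y\ge0$ *admissible* if

- $c^j\cdot y\le B_j$ for every $j$, and
- $y(\Gamma(v))\le1$ for every $v$ **in the support of $y$**.

A support vertex is *tight* if its inequality is an equality, and *slack* otherwise. Admissible vectors lie in the unit cube and remain admissible when coordinates are set to zero. An integral admissible vector is the indicator of a feasible set.

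Assume $\varepsilon<1$, and put

$$
\eta=\frac\varepsilon5,\qquad
q=\Big\lceil\frac{4(b+1)}{\eta^3}\Big\rceil,\qquad
L=\Big\lceil\frac{2q}\eta\Big\rceil,\qquad
Q=\Big\lceil\frac{2q(b+1)}\eta\Big\rceil,\qquad
C=Q^L .
$$

Write $w_{\max}$ for the largest weight.

### A.1 Technical Lemmas

**Lemma A.1 (Sparsification).** Suppose $c^j_v\le B_j$ for all $j$ and $v$. From an admissible $x$ one can sample an admissible $y$ such that $\mathbb E\,y_v\ge(1-2\eta)x_v$ for all $v$, and every nonzero coordinate of $y$ is at least $1/(2q)$.

*Proof.* Round each $x_v$ independently to one of the two nearest multiples of $1/q$, obtaining $\xi_v$ with mean $x_v$. Then $|\xi_v-x_v|\le1/q\le\eta/2$ and $\operatorname{Var}\xi_v\le x_v/q$.

Consider the rows $\mathbf 1_{\Gamma(v)}$ for $v\in\operatorname{supp}x$, and $c^j/B_j$ for $B_j>0$. (If $B_j=0$, then $c^j=0$ and that budget always holds.) Each row $g$ has entries in $[0,1]$ and satisfies $g\cdot x\le1$. Call it *violated* if $g\cdot\xi>1+\eta$.

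Fix $v$ and condition on $\xi_v$. Violation of $g$ requires

$$
\sum_{u\ne v}g_u(\xi_u-x_u)>\eta/2 .
$$

The left side has mean zero and variance at most $1/q$. By Chebyshev's inequality, the conditional probability of violation is at most $4/(q\eta^2)\le\eta/(b+1)$.

Set $y_v=0$ if the row of $v$ or any budget row is violated, and $y_v=\xi_v/(1+\eta)$ otherwise. Then $y$ is admissible, and its nonzero coordinates are at least $1/(2q)$. Moreover,

$$
\mathbb E\,y_v\ge\frac{1-\eta}{1+\eta}\,x_v\ge(1-2\eta)x_v.\qquad\blacksquare
$$

The next lemma is a weighted form of Valiant's argument.

**Lemma A.2 (Depth reduction).** Let $y$ be admissible, with nonzero coordinates at least $1/(2q)$ and $M=w\cdot y>0$. One can set some coordinates to zero, decreasing $w\cdot y$ by at most $\eta M+Cw_{\max}$, and divide the remaining support into $m$ ordered *stages*, each divided into *blocks*, so that:

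1. every edge within the support stays in one block or leads to a later stage;
2. every block has total weight $\sum_v w_v$ at most $2qM/(Qm)$.

*Proof.* Discard the vertices of weight zero. Arrange the other support vertices in topological order as consecutive half-open subintervals of $[0,M)$, giving $v$ length $w_vy_v$. For $l=0,\dots,L$, divide $[0,M)$ into $Q^l$ equal half-open *cells of level $l$*.

Discard every vertex whose interval is not contained in a cell of level $L$. There are fewer than $Q^L$ such vertices, so this costs at most $Cw_{\max}$.

Say that an edge between remaining vertices has level $l\in[L]$ if its endpoints lie in the same cell of level $l-1$ but in different cells of level $l$. Each edge has at most one level. Admissibility and the lower bound on the coordinates imply that each support vertex has at most $2q$ parents in the support. By averaging, there is an $l$ for which the vertices with an incoming edge of level $l$ have total length at most $2qM/L\le\eta M$. Discard these vertices.

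Take the cells of level $l-1$ as stages, so that $m=Q^{l-1}$, and the cells of level $l$ as blocks. Edges point to the right and none has level $l$, which gives property 1. In a block, $\sum_vw_v\le2q\sum_vw_vy_v\le2qM/Q^l$, which gives property 2. $\blacksquare$

**Lemma A.3 (Few slack vertices).** From an admissible $y$ one can compute an admissible $y'$ with at most $b$ slack vertices, such that $w\cdot y'\ge w\cdot y$ and $y'_v=y_v$ whenever $y_v\in\{0,1\}$.

*Proof.* Let $A=\operatorname{supp}y$. Consider the polytope of vectors $y'\in\mathbb R^A_{\ge0}$ that respect the budgets and satisfy $y'(\Gamma(v)\cap A)\le1$ for $v\in A$, with equality wherever $y$ is tight. This polytope is bounded and contains $y$. Replace $y$ by an extreme point of maximum weight. If the support shrinks, repeat with the new $y$.

Each step preserves admissibility and zero coordinates. It also preserves ones: if $y_v=1$, then $\Gamma(v)\cap A=\{v\}$, so the constraint at $v$ reads $y'_v=1$.

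The process ends at an extreme point in $\mathbb R^A$ with all coordinates positive. At least $|A|$ of the other $|A|+b$ constraints are then tight. Hence at most $b$ vertices are slack. $\blacksquare$

### A.2 Rounding

**Proposition A.4.** Suppose $c^j_v\le B_j$ for all $j$ and $v$. From an admissible $x$ one can sample, in polynomial time, a feasible set $I$ with

$$
\mathbb E\,w(I)\ge(1-4\eta)\,w\cdot x-Cw_{\max}.
$$

*Proof.* Apply Lemma A.1 and let $M=w\cdot y$. If $M=0$, return the empty set. Otherwise apply Lemma A.2 and process the stages in order. We maintain that $y$ is admissible and is integral on all earlier stages.

To process a stage, first apply Lemma A.3. This leaves earlier stages unchanged and does not enlarge the support. Consider a block of the current stage that contains no slack vertex. Each of its support vertices satisfies

$$
y_v=1-\sum_{u\text{ parent of }v}y_u .
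\tag{2}
$$

Every parent in the support lies in an earlier stage or earlier in the same block. By induction along the topological order, $y$ is integral on the block. Set $y$ to zero on the other blocks of this stage, of which there are at most $b$.

By property 2, the loss over all stages is at most $mb\cdot2qM/(Qm)\le\eta M$. The final vector is the indicator of a feasible set $I$ with $w(I)\ge(1-2\eta)M-Cw_{\max}$. Taking expectations and using Lemma A.1 proves the claim. $\blacksquare$

### A.3 Completing the Proof

Let $n$ be the number of vertices. Let $O$ maximize $w(O)/k(O)$ over nonempty feasible sets, and write $k=k(O)\le n$. We may assume $w(O)>0$.

If $b=0$, maximize $w\cdot x$ subject to $x\ge0$ and $x(\Gamma(v))\le1$ for all $v$. The vector $\mathbf 1_O/k$ satisfies these constraints. Lemma A.3 leaves no slack vertex, so its output is integral by (2) and has weight at least $w(O)/k$.

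In general, let $h=\lceil C/\eta\rceil$ and enumerate the feasible sets $F$ with $|F|\le h$. For each $F$:

1. Subtract the costs of $F$ from the budgets.
2. Delete $F$, its neighbors, the vertices of weight above $w(F)/h$, and the vertices whose cost exceeds some remaining budget.
3. On the remaining graph, maximize $w\cdot x$ subject to $x\ge0$, the remaining budgets, and $x(\Gamma(v))\le1$ for all $v$.
4. Round $x$ to $I$ by Proposition A.4, and record the feasible set $F\cup I$.

If $|O|\le h$, the choice $F=O$ suffices. Otherwise let $F$ consist of the $h$ heaviest vertices of $O$. Then $O\setminus F$ survives step 2, and $\mathbf 1_{O\setminus F}/k$ satisfies the constraints in step 3. Thus $X=w(F\cup I)$ obeys

$$
\mathbb EX\ge w(F)+(1-4\eta)\frac{w(O\setminus F)}k-\frac Ch\,w(F)\ge(1-4\eta)\frac{w(O)}k .
$$

Also $X\le(n+1)w(O)$. It follows that $X\ge(1-5\eta)w(O)/k$ with probability at least $\eta/(n(n+1))$. Repeat step 4 independently $\lceil\eta^{-1}n(n+1)\log(1/\zeta)\rceil$ times, and return the heaviest set recorded. $\blacksquare$

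## B Proof of Theorem 1

**The graph.** An *option* is a pair $(i,s)$ with $s\in\{1/2\}\cup\{\rho(i,j)/2:j\ne i\}$. We call $s$ its radius. It has weight $f_i(s)$ and cost $1$, and the budget is $K$.

Two distinct options $(i,s)$ and $(j,s')$ are adjacent if $i=j$, or if

$$
\rho(i,j)<\max\{s,s'\}\ \ \text{(unranked)},\qquad
\rho(i,j)<\min\{s,s'\}\ \ \text{(ranked)}.
$$

Order the options by decreasing radius, breaking ties arbitrarily, and direct all edges forward.

**From independent sets to lists.** List the items of an independent set $I$ in this order, obtaining $S$. For $(i,s)\in I$, every reference item is at distance at least $s$ from $i$. In the ranked version, this uses the fact that earlier options have radius at least $s$. Hence $\delta_i(S)\ge s$, and monotonicity gives

$$
\sum_{i\in S}f_i(\delta_i(S))\ge w(I).
$$

**From lists to independent sets.** Given a nonempty list $O$, put $s_i=\delta_i(O)/2$ and $O'=\{(i,s_i):i\in O\}$. For distinct $i,j\in O$,

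$$
\rho(i,j)\ge s_i+s_j\ \ \text{(unranked)},\qquad
\rho(i,j)\ge2\min\{s_i,s_j\}\ \ \text{(ranked)}.
\tag{3}
$$

Suppose that $(i,s_i)$ and $(j,s_j)$ both belong to $\Gamma((p,s))$. Then $s_i,s_j\ge s$, and we may assume $j\ne p$.

- In the unranked version, $\rho(i,p)\le s_i$ and $\rho(j,p)<s_j$.
- In the ranked version, $\rho(i,p)\le s$ and $\rho(j,p)<s$.

In either case the triangle inequality contradicts (3). Therefore $k(O')=1$, which also shows that $O'$ is independent. Since $w(O')=\sum_{i\in O}f_i(\delta_i(O)/2)$, Theorem 2 with $b=1$ proves the main claim. Without a size constraint, use $b=0$.

**Exactly $K$ items.** In the ranked version, append arbitrary items. This changes no earlier distinctiveness.

In the unranked version, let $P(i,s)=\{j\ne i:\rho(i,j)<s\}$. Add a second cost $|P(i,s)|$ with budget $N-K$. If $|O|=K$, then by (3) the sets $P(i,s_i)$ for $i\in O$ are pairwise disjoint and avoid $O$. So $O'$ respects the new budget.

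Let $I$ be the output of Theorem 2 with $b=2$. At least $K$ items lie outside $\bigcup_{(i,s)\in I}P(i,s)$, and by independence they include the items of $I$. Complete $S$ to size $K$ using such items. We still have $\delta_i(S)\ge s$ for every $(i,s)\in I$, and the added items contribute nonnegative terms. $\blacksquare$

## C Lower Bounds

We use the following consequence of Zuckerman (2007). For every constant $\eta\in(0,1)$, it is NP-hard, given a graph and an integer $K$, to distinguish whether the graph has an independent set of size $K$ or has none larger than $\eta K$.

Given a graph on $[N]$ and $s\in(0,1]$, put adjacent vertices at distance $s/2$ and other distinct vertices at distance $s$. This is a metric, and in both versions of the model it has two properties.

- If a list is an independent set, all its items have distinctiveness at least $s$.
- In any list, the items with distinctiveness above $s/2$ form an independent set.

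**Proof of Corollary 1.** For the algorithm, scale the distances into $[0,1]$ and apply the unranked, exact-size version of Theorem 1 with $f_i(s)=s$. For hardness, use the metric above with $s=1$. The optimum is $K$ in the first case and at most $(1+\eta)K/2$ in the second. $\blacksquare$

**Proof of Theorem 3.** Use this metric in every round, with $d=1$, $\theta^*=1$, $z_{ti}=\varphi$ and unit revenues. Put

$$
a=e^{\varphi(s/2)},\qquad a'=\gamma e^{\varphi(\beta s)}>a,\qquad\eta=\frac{a'-a}{2e}.
$$

Call a list *revealing* if more than $\eta K$ of its items have distinctiveness above $s/2$. A revealing list exhibits an independent set larger than $\eta K$. Any other list has total attraction at most $Ka+\eta Ke=K(a+a')/2$.

Suppose the graph has an independent set of size $K$. Then $\mathrm{OPT}^{\beta,\gamma}_t\ge Ka'/(1+Ka')$. A round without a revealing list therefore has regret at least

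$$
\frac{K(a'-a)/2}{(1+Ke)^2}\ge\frac{a'-a}{32K}=:\Delta .
$$

Let $p$ be the probability that the policy ever offers a revealing list. The regret of any round is at least $-1$, so the expected regret is at least $T((1-p)\Delta-p)$. For some $T=\mathrm{poly}(N)$, the assumed regret bound is at most $T\Delta/2$. This forces $p\ge\Delta/4$.

Simulating the policy $O(K)$ times thus finds a revealing list with constant probability. If the graph has no independent set larger than $\eta K$, no revealing list exists. Hence $\mathrm{NP}=\mathrm{RP}$. $\blacksquare$

## D Regret Upper Bound of Algorithm 1

### D.1 Technical Lemmas

**Lemma D.1 (Threshold form).** For $\tau\ge0$, we have $\mathrm{OPT}_t^{\beta,\gamma}\ge\tau$ if and only if some list $O$ of at most $K$ items, all with $r_{ti}\ge\tau$, satisfies

$$
\gamma\sum_{i\in O}(r_{ti}-\tau)\,a_{ti}(\beta\delta_{ti}(O))\ge\tau .
$$

*Proof.* Clearing the denominator gives this condition without the restriction on revenues. Deleting the items with $r_{ti}<\tau$ removes negative terms and cannot decrease the distinctiveness of the others. $\blacksquare$

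The next lemma uses the standard likelihood argument (see Zhang, 2006).

**Lemma D.2 (Confidence).** With probability at least $1-\zeta/2$, we have $\|\hat\theta_t-\theta^*\|_{H_t}\le\alpha$ for all $t\le T$.

*Proof.* Let $p_t^\theta$ be the choice distribution on $S_t\cup\{0\}$ under $\theta$, and let $i_t$ be the observed choice. Set

$$
h_t(\theta)=\sum_i\Big(\sqrt{p_t^\theta(i)}-\sqrt{p_t^{\theta^*}(i)}\Big)^2 .
$$

Given the past and the offered list, $\sqrt{p_t^\theta(i_t)/p_t^{\theta^*}(i_t)}$ has mean $1-h_t(\theta)/2\le e^{-h_t(\theta)/2}$. Multiplying these ratios by $e^{h_t(\theta)/2}$ and taking products over rounds gives a nonnegative supermartingale. Apply Ville's inequality to every point of a $1/T$-net of the unit ball, of size at most $(3T)^d$. With probability at least $1-\zeta/2$, for all $t$ and all net points $\theta$,

$$
\sum_{t'<t}h_{t'}(\theta)\le\sum_{t'<t}\log\frac{p_{t'}^{\theta^*}(i_{t'})}{p_{t'}^{\theta}(i_{t'})}+2\Lambda .
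$$

Choose a net point $\theta$ within $1/T$ of $\hat\theta_t$. Log-probabilities are $2$-Lipschitz in $\theta$, so the right side is at most $3+2\Lambda\le5\Lambda$.

Now fix a round and write $\ell_i=\log(p^\theta(i)/p^{\theta^*}(i))$. Every probability is at least $e^{-2}/n$, so the mean value theorem gives $h(\theta)\ge\frac1{4e^2n}\sum_{i\in S\cup\{0\}}\ell_i^2$. Since $z_i^\top(\theta-\theta^*)=\ell_i-\ell_0$,

$$
\sum_{i\in S}\big(z_i^\top(\theta-\theta^*)\big)^2\le2n\sum_{i\in S\cup\{0\}}\ell_i^2\le8e^2n^2h(\theta).
$$

Dividing by $n^2$ and summing over rounds gives $\|\theta-\theta^*\|_{H_t}^2\le4+40e^2\Lambda\le18^2\Lambda$. Finally, $\|\theta-\hat\theta_t\|_{H_t}\le\sqrt{1+T}/T\le2\le2\sqrt\Lambda$. $\blacksquare$

We also use the elliptical potential argument (Abbasi-Yadkori et al., 2011).

**Lemma D.3.** Let $m_t=n_t^{-2}\sum_{i\in S_t}\|z_{ti}\|^2_{H_t^{-1}}$. Then $\sum_{t\le T}m_t\le2\Lambda$.

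*Proof.* We have $m_t\le1$ and $\det H_{t+1}\ge(1+m_t)\det H_t$. Therefore

$$
\sum_tm_t\le2\sum_t\log(1+m_t)\le2\log\det H_{T+1}\le2d\log(1+T)\le2\Lambda.\qquad\blacksquare
$$

### D.2 Proof of Theorem 4

With probability at least $1-\zeta$, Lemma D.2 holds and every call to Theorem 1 succeeds. We work on this event and write $\mathrm{OPT}_t=\mathrm{OPT}_t^{1/2,1-\varepsilon}$.

**Optimism.** For $s'\ge s$, we have $e^{\mathrm{ucb}_{ti}(s')}\ge a_{ti}(s')\ge a_{ti}(s)$. Hence $a_{ti}\le\bar a_{ti}\le e$. Let $\tau\le\mathrm{OPT}_t$ be a grid value. By Lemma D.1 and Theorem 1, the list $S^\tau$ has value at least

$$
\frac{1-\varepsilon/2}{1-\varepsilon}\,\tau\ge(1+\varepsilon/2)\tau .
$$

So $\tau$ is accepted, and

$$
\tau_t\ge\mathrm{OPT}_t-\frac1{KT}.
\tag{4}
$$

**One round.** If $\tau_t=0$, then $\tau_t-R_t(S_t)\le0$. Suppose $\tau_t>0$. For $i\in S_t$, let $a_i$ and $\bar a_i$ be the true and optimistic attractions at $\delta_{ti}(S_t)$. This distinctiveness belongs to $\mathcal D_t$, so (1) gives

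$$
0\le\Delta_i:=\log(\bar a_i/a_i)\le2\alpha\|z_{ti}\|_{H_t^{-1}} .
$$

Let $\pi$ be the probability vector proportional to $(r_{ti}-\tau_t)\bar a_i$, and put $D_t=\sum_i\pi_i\Delta_i$. Acceptance, Jensen's inequality and $\log(1+\varepsilon/2)\ge\varepsilon/3$ give

$$
\sum_{i\in S_t}(r_{ti}-\tau_t)a_i\ge(1+\varepsilon/2)\,\tau_t\,e^{-D_t}\ge\tau_t\,(1+\varepsilon/3-D_t).
$$

Since $1+\sum_ia_i\ge n_t/e$ and $\tau_t\le1$,

$$
\tau_t-R_t(S_t)
=\frac{\tau_t-\sum_i(r_{ti}-\tau_t)a_i}{1+\sum_ia_i}
\le\frac e{n_t}\Big(D_t-\frac\varepsilon3\Big)_+
\le\frac e{n_t}\min\Big\{D_t,\frac{D_t^2}\varepsilon\Big\}.
\tag{5}
$$

When $\varepsilon=0$, we use only the first term of the minimum.

**Summation.** Let $\chi$ be an upper bound on $\|\pi\|_2^2$ over all rounds with $\tau_t>0$. Cauchy–Schwarz gives $D_t\le2\alpha n_t\sqrt{\chi m_t}$. Combining (4), (5) and Lemma D.3 yields

$$
\mathcal R^{1/2,1-\varepsilon}(T)\le\frac1K+\min\Big\{2e\alpha\sqrt{2\chi T\Lambda},\ \frac{8e\alpha^2(K+1)\chi\Lambda}\varepsilon\Big\}.
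\tag{6}
$$

For arbitrary revenues, take $\chi=1$.

**Uniform revenues.** Here $\pi_i=\bar a_i/\bar A$, where $\bar A=\sum_{i\in S_t}\bar a_i$. Any full assortment shows that $1-\mathrm{OPT}_t\le2e/K$, so (4) gives $1-\tau_t\le7/K$. Acceptance gives $(1-\tau_t)\bar A\ge\tau_t$, and hence $1+\bar A\ge K/7$.

The list is nonempty, so $\bar A\ge1/e$ and $1+\bar A\le4\bar A$. Therefore $\bar A\ge K/28$, and $\|\pi\|_2^2\le\max_i\pi_i\le28e/K$. Taking $\chi=28e/K$ in (6) proves the second bound.

Each round solves one concave likelihood problem and makes $KT+1$ calls to Theorem 1, so the running time is polynomial. If $K=N$, these calls have no size constraint and allow $\varepsilon=0$. $\blacksquare$

### D.3 Proof of Corollary 2

If $\gamma<\gamma_\varphi$, the stated choice of $\varepsilon$ gives $(1-\varepsilon)a_{ti}(s/2)\ge\gamma a_{ti}(s)$ for all $s$. Lemma D.1 then implies $\mathrm{OPT}_t^{1/2,1-\varepsilon}\ge\mathrm{OPT}_t^{1,\gamma}$, and Theorem 4 applies.

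If $\gamma>\gamma_\varphi$, continuity provides a rational $s$ with $\gamma e^{\varphi(s)}>e^{\varphi(s/2)}$. Theorem 3 applies with $\beta=1$. $\blacksquare$
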